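# Multitask Graphical Model Selection from Few Samples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples per task are needed to infer a conditional independence graph of maximum degree $s$ that is shared by many otherwise unrelated Gaussian distributions. Without eigenvalue bounds the answer is exactly $s+1$: with fewer samples, no number of tasks suffices. If the covariance eigenvalues lie in $[1,K]$, the answer is exactly two, whatever the degree. Keeping the number of tasks polynomial in $s$, however, takes $(2+o(1))\log(1/\kappa)\big/\log\frac{\sqrt K+1}{\sqrt K-1}$ samples per task, as the edge strength $\kappa$ tends to zero. A polynomial-time algorithm attains this threshold. For fixed degree and unrestricted eigenvalues, we also find the minimax number of tasks up to constant factors.

## 1. Introduction

Consider $T$ zero-mean Gaussian distributions on $\mathbb R^p$, called *tasks*, each observed through $n$ independent samples. Their conditional independence graphs lie in a common graph of maximum degree $s$, but the sizes and signs of the interactions change arbitrarily between tasks. We want to find the edges whose root-mean-square partial correlation across tasks is at least $\kappa$. The tasks may be subjects in a brain imaging study [1], disease subtypes [2], or short segments of a nonstationary signal [3]. New tasks are often easier to obtain than new samples of a given task. We therefore ask how small $n$ can be when $T$ is large.

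Most guarantees for joint graph estimation concern regimes in which $n$ grows with $p$ [4–7]. The method in [3] avoids this growth, but needs bounded eigenvalues and $n$ of order at least $\max\{s,\kappa^{-2}\}$. Constant $n$ is reached in [8] by pooling all samples, under the assumption that the precision matrices are random perturbations of a common matrix. Pooling can erase an edge whose sign varies. For a single task, $O(s\kappa^{-2}\log p)$ samples suffice without eigenvalue bounds [9]. Very small per-task sample sizes have been studied for supervised learning [10, 11]. For graph selection with arbitrary task parameters, the least admissible $n$ has, to our knowledge, remained open.

**Contributions:** We answer this question in three regimes. Put
$$\mu:=\log\frac{\sqrt K+1}{\sqrt K-1}=\operatorname{arccosh}\frac{K+1}{K-1},$$
so that $2/\mu\approx\sqrt K$ for large $K$.

| Eigenvalues | Number of tasks allowed | Least number of samples per task |
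|---|---|---|
| unrestricted | any | $s+1$ |
| in $[1,K]$ | any | $2$ |
| in $[1,K]$ | $\mathrm{poly}(s)\log p$ | $\frac2\mu\log\frac1\kappa+O_K(\log\log\frac1\kappa)$ |

In the last two regimes, $n$ can be far smaller than the degree, so that no task can fit even a known neighborhood. Our main analytical contribution is the converse in the third regime. It uses a determinant identity to construct two populations of tasks, one with a given edge and one without, whose data are closer in total variation than any prescribed power of $1/s$.

**Outline:** Section 2 states the problem and Section 3 describes the selection methods. Section 4 gives the results and proves the upper bounds. Section 5 proves the lower bounds.

## 2. Problem Formulation

Task $t\in[T]$ supplies an $n\times p$ matrix with independent $N(0,\Sigma_t)$ rows, independently of the other tasks. With $\Theta_t:=\Sigma_t^{-1}$, the partial correlations are
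$$\rho_{t,ij}:=-\Theta_{t,ij}\big/\sqrt{\Theta_{t,ii}\Theta_{t,jj}}.$$
The edge set $E$ consists of the pairs $\{i,j\}$ with $\rho_{t,ij}\ne0$ for some $t$. We write $\mathcal N(i)$ for the neighborhood of $i$ in $E$. For scalars or vectors indexed by the task, let
$$\langle a\rangle:=\frac1T\sum_{t}a_t,\qquad \|a\|_T:=\langle\|a\|_2^2\rangle^{1/2}.$$
An edge is *strong* if $\|\rho_{ij}\|_T\ge\kappa$. An estimate $\widehat E$ *succeeds* if it contains every strong edge and is contained in $E$. When all edges are strong, this is exact recovery.

The class $\mathcal M(p,s,K)$ consists of all sequences $(\Sigma_t)$ with
$$\max_i|\mathcal N(i)|\le s\qquad\text{and}\qquad I\preceq\Sigma_t\preceq KI\ \text{ for all }t.$$
For $K=\infty$, the second condition is replaced by $\Sigma_t\succ0$. Let $T^*(n)$ be the least $T$ for which some estimator, knowing $s$, $K$, and $\kappa$, succeeds with probability at least $3/4$ on every sequence in the class. We set $T^*(n)=\infty$ if there is no such $T$.

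Throughout, $s\ge1$, $p\ge s+2$, $K\ge3$, and $0<\kappa\le1/3$. The letters $c,C$ denote positive constants that depend only on their subscripts.

We drop the task index when discussing one task. We write $v(i|B)$, $\Sigma_{ij|B}$, and $\rho_{ij|B}$ for the conditional variance, covariance, and correlation given the coordinates in $B$. Let $v_i:=v(i\,|\,[p]\setminus\{i\})$. Then $v(i|B)\ge v_i$, with equality if $B\supseteq\mathcal N(i)$.

**Lemma 2.1.** *Let $B\subseteq[p]\setminus\{i,j\}$. In every task,*
$$v(i|B)\ge v_i/(1-\rho_{ij}^2).\tag{1}$$
*If $B\supseteq\mathcal N(i)\setminus\{j\}$, then $|\rho_{ij|B}|\ge|\rho_{ij}|$, and $\rho_{ij|B}=0$ when $\{i,j\}\notin E$.*

*Proof.* Equality holds in (1) for $B=[p]\setminus\{i,j\}$, and shrinking $B$ cannot decrease the variance. If $B\supseteq\mathcal N(i)\setminus\{j\}$, then
$$(1-\rho_{ij|B}^2)\,v(i|B)=v(i\,|\,B\cup\{j\})=v_i.$$
Comparison with (1) gives the second claim. For a non-edge, $v(i|B)=v_i$, which gives the third. ∎

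## 3. Graphical Model Selection

Our methods use neighborhood regression [12] in its multitask form [13]. Each task has its own design and coefficients, only the support is shared, and evidence for an edge is accumulated across tasks. Since $n$ stays small, any bias in a per-task statistic survives the averaging and must be controlled.

Let $\mathrm{RSS}_t(i|B)$ be the squared distance of column $i$ of task $t$ from the span of the columns in $B$. For $|B|<n$,
$$\mathrm{RSS}_t(i|B)\sim v_t(i|B)\,\chi^2_{n-|B|}.\tag{2}$$
The bias of its logarithm is therefore independent of $\Sigma_t$, a fact familiar from entropy estimation [14].

**Algorithm 1.** Given $n\ge s+1$:

**Step 1:** For each $i$ and each $s$-element set $B\subseteq[p]\setminus\{i\}$, compute $H_i(B):=\langle\log\mathrm{RSS}(i|B)\rangle$.

**Step 2:** For $i<j$, include $\{i,j\}$ if $\min_{B\not\ni j}H_i(B)-\min_BH_i(B)>\kappa^2/2$.

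If conditioning on $2s$ variables is possible, we can instead use the two-set search of [15, 9].

**Algorithm 2.** Given statistics $D_{ij}(B)$ and a threshold $\eta$, include $\{i,j\}$, $i<j$, if
$$\min_{B'}\max_{B''}D_{ij}(B'\cup B'')>\eta,$$
where $B'$ and $B''$ range over the subsets of $[p]\setminus\{i,j\}$ of size at most $s$.

This algorithm succeeds provided that, for all $i<j$ and all $B$ with $\mathcal N(i)\setminus\{j\}\subseteq B\subseteq[p]\setminus\{i,j\}$ and $|B|\le2s$,
$$D_{ij}(B)\le\eta\ \text{ for non-edges},\qquad D_{ij}(B)>\eta\ \text{ for strong edges}.\tag{3}$$
Indeed, take $B'=\mathcal N(i)$ for a non-edge and $B''=\mathcal N(i)\setminus\{j\}$ for a strong edge. Condition (3) involves at most $p^{2s+2}$ triples $(i,j,B)$.

When $n\le|B|$, regression on $B$ leaves no residual. The next proposition provides two substitutes. The first uses the sinc kernel of density estimation [16] to condition on $x_B=0$. The second replaces a matrix inverse by a polynomial, as in [17].

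**Proposition 3.1.** *Let $I\preceq\Sigma\preceq KI$ and $i\notin B$, and let $j$ range over the complement of $B\cup\{i\}$.*

*(a) For $|B|\le2s$ and $R\ge1$, the one-sample statistic*
$$\phi(x):=x_ix_j\prod_{k\in B}\sqrt{\frac2\pi}\,\frac{\sin(Rx_k)}{x_k}$$
*satisfies $\mathbb E\phi^2\le3K^2R^{4s}$ and*
$$\big|\mathbb E\phi-(\det\Sigma_{BB})^{-1/2}\Sigma_{ij|B}\big|\le6K\sqrt s\,e^{-R^2/4}.$$

*(b) For every integer $q\ge1$ there are statistics $\phi_j$ of $q+1$ samples, computable in time polynomial in $|B|$, with $\mathbb E\phi_j^2\le C_{K,q}(1+|B|)^{2q}$ and*
$$\Big(\sum_j(\mathbb E\phi_j-\Sigma_{ij|B})^2\Big)^{1/2}\le2Ke^{-\mu q}.$$

*Proof.* (a) The product over $k$ equals $(2\pi)^{-|B|/2}\int_{\|\omega\|_\infty\le R}\cos(\omega^\top x_B)\,d\omega$. It is bounded by $R^{|B|}$, which gives the second-moment bound. Differentiating the Gaussian characteristic function yields
$$\mathbb E[x_ix_j\cos(\omega^\top x_B)]=g(\omega)\,e^{-\omega^\top\Sigma_{BB}\omega/2},\qquad g(\omega):=\Sigma_{ij}-(\Sigma_{iB}\omega)(\Sigma_{jB}\omega).$$
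Hence, for $\omega\sim N(0,\Sigma_{BB}^{-1})$,
$$\mathbb E\phi=(\det\Sigma_{BB})^{-1/2}\,\mathbb E\big[g(\omega)1\{\|\omega\|_\infty\le R\}\big].$$
We have $\mathbb Eg=\Sigma_{ij|B}$, $\mathbb Eg^2\le9K^2$, $\det\Sigma_{BB}\ge1$, and $\mathbb P(\|\omega\|_\infty>R)\le4se^{-R^2/2}$. The Cauchy–Schwarz inequality gives the claim.

(b) Rescaling the Chebyshev polynomial of degree $q$ gives a polynomial $P$ of degree $q-1$ with $|1-xP(x)|\le1/\cosh(\mu q)$ on $[1,K]$. Expand
$$\Sigma_{ji}-\Sigma_{jB}P(\Sigma_{BB})\Sigma_{Bi}$$
into monomials in the entries of $\Sigma$. There are at most $1+q|B|^q$ of them, each of degree at most $q+1$. Replace the $l$th factor $\Sigma_{ab}$ of each monomial by $x^{(l)}_ax^{(l)}_b$, where $x^{(l)}$ is the $l$th sample. The resulting $\phi_j$ is unbiased for the displayed expression and has the stated second moment.

With $A$ the complement of $B\cup\{i\}$, the vector of biases relative to $\Sigma_{ij|B}$ is
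$$\big(\Sigma_{AB}\Sigma_{BB}^{-1/2}\big)\big(I-\Sigma_{BB}P(\Sigma_{BB})\big)\big(\Sigma_{BB}^{-1/2}\Sigma_{Bi}\big).$$
The three factors have norms at most $\sqrt K$, $2e^{-\mu q}$, and $\sqrt K$. ∎

To prevent cancellation across tasks, we evaluate a statistic on two disjoint groups of samples from the same task and multiply the results. The product $Y_t$ has mean $(\mathbb E\phi)^2$ and second moment $(\mathbb E\phi^2)^2$.

We average these products by Catoni's method [18]. Given a bound $V\ge\max_t\mathbb EY_t^2$ and an accuracy $\delta$, put
$$\widehat Y:=\frac V\delta\big\langle\vartheta(\delta Y/V)\big\rangle,\qquad \vartheta(x):=\operatorname{sign}(x)\log(1+|x|+x^2/2).$$
Since $e^{\pm\vartheta(x)}\le1\pm x+x^2/2$, Markov's inequality gives
$$\mathbb P\big(\,\big|\widehat Y-\|\mathbb E\phi\|_T^2\big|>\delta\,\big)\le2e^{-T\delta^2/(2V)}.\tag{4}$$

Our last algorithm combines these estimates with forward selection (see, e.g., [19]). Set
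$$\varepsilon:=\frac{\kappa}{15K^{3/2}},\qquad q:=\Big\lceil\frac1\mu\log\frac{2K}\varepsilon\Big\rceil,\qquad J:=\lceil K^2/\varepsilon^2\rceil.\tag{5}$$
Let $F_{ij}(B)$ be the square root of the positive part of $\widehat Y$, formed from the statistic $\phi_j$ of Proposition 3.1(b) with $\delta=\varepsilon^2/s$.

**Algorithm 3.** Given $n\ge2q+2$, do the following for each node $i$:

**Step 1:** Start with $B=\emptyset$. In each of $J$ rounds, add the $s$ indices $j\notin B\cup\{i\}$ with the largest $F_{ij}(B)$, or all remaining indices if there are fewer.

**Step 2:** For $j>i$, include $\{i,j\}$ if $F_{ij}(B\setminus\{j\})>7K\varepsilon$.

## 4. Performance Guarantees

We begin with unrestricted eigenvalues.

**Theorem 4.1.** *Let $K=\infty$. If $n\le s$, then $T^*(n)=\infty$. If $m:=n-s\ge1$, then*
$$c\,\Psi\log(2p/s)\le T^*(n)\le\lceil Cs^2\,\Psi\log p\rceil,\qquad \Psi:=\frac1{m\kappa^2}+\frac1{m^2\kappa^4}.$$
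*The factor $s^2$ can be replaced by $s$ if $m=1$ or $m\ge2s+2$.*

For fixed $s$, this determines $T^*(n)$ up to constants, uniformly in $p$, $n$, and $\kappa$. For $T=1$, it recovers the sample size of [9]. A term like the second one in $\Psi$ appears in [7] for testing one edge when $n$ grows with $p$. It shows that a total sample size $nT$ of order $\kappa^{-2}\log p$, as obtained in [3] for large $n$, is impossible when $n\ll\kappa^{-2}$.

**Theorem 4.2.** *Let $K<\infty$. Then $T^*(1)=\infty$, and*
$$c\,\kappa^{-4}\log p\le T^*(2)\le\big(Ks\log(1/\kappa)\big)^{Cs}\,\kappa^{-4}\log p.$$

Two samples per task thus suffice. For fixed $s$ and $K$, the bounds differ only by a power of $\log(1/\kappa)$. The next theorem identifies when a superpolynomial dependence on $s$ can be avoided.

**Theorem 4.3.** *Let $K<\infty$.*

*(a) If $n\ge2q+2$, with $q$ as in (5), then Algorithm 3 succeeds with probability at least $3/4$ whenever $T\ge C_{K,\kappa}\,s^{4q+3}\log p$. For fixed $K$ and $\kappa$, its running time is polynomial in $p$ and $T$.*

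*(b) If $n\ge2$ and $\kappa\le c_K\,n^{-7/2}e^{-\mu n/2}$, then for every $a>0$ we have $T^*(n)\ge s^a$ for all $s\ge C_{n,K,a}$ and all $p\ge s+2$.*

*Consequently, as $\kappa\to0$, the least $n$ for which $T^*(n)/\log p$ is bounded by a polynomial in $s$, uniformly in $p$, is*
$$\frac2\mu\log\frac1\kappa+O_K\Big(\log\log\frac1\kappa\Big).$$

Theorem 4.3 fixes $K$ and $\kappa$ and lets $s$ grow. Weak edges are necessarily present in this regime, because $\sum_{j\ne i}\rho_{ij}^2\le K$ in every task. We do not determine the exact power of $s$ in Theorem 4.1 or the exact superpolynomial growth in Theorem 4.3(b). Algorithms 1 and 2 search over $p^{O(s)}$ sets.

*Proof of the upper bound in Theorem 4.1.* Let $\psi$ be the digamma function. For $|u|\le m/4$, the cumulant generating function of $\log\chi^2_m$ has second derivative $\psi'(m/2+u)\le20/m$, since $\psi'(x)\le x^{-1}+x^{-2}$. By (2) and a Chernoff bound,
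$$\big|H_i(B)-\langle\log v(i|B)\rangle-\mathbb E\log\chi^2_m\big|\le\kappa^2/8$$
holds for all $i$ and $B$, except with probability $2p^{s+1}e^{-cTm\kappa^4}$.

With $\langle\log v(i|B)\rangle$ in place of $H_i(B)$, the difference in Step 2 of Algorithm 1 is zero for a non-edge. By (1), it is at least $\langle-\log(1-\rho_{ij}^2)\rangle\ge\kappa^2$ for a strong edge. Hence $T\ge Cs\log p/(m\kappa^4)$ suffices. This quantity is at most $Csm\Psi\log p$, which settles the case $m\le2s+1$.

For $m\ge2s+2$, we use Algorithm 2. Projecting out the columns in $B$ leaves $\nu:=n-|B|$ independent samples of a pair with correlation $\rho:=\rho_{ij|B}$. Let $\hat\rho$ be the cosine of the angle between the two residual vectors. Put $Y:=-\log(1-\hat\rho^2)$ and $b:=(\nu-1)/2\ge m/4$, and write $\mathbb E_0$ for expectation when $\rho=0$. We take
$$D_{ij}(B):=\langle Y\rangle-\mathbb E_0Y,\qquad\eta:=\kappa^2/12.$$

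Condition on one residual and use the Poisson representation of the noncentral $\chi^2$ law. This shows that $1-\hat\rho^2$ is $\mathrm{Beta}(b,\frac12+N)$ given $N$, where $N$ is Poisson with random mean $\rho^2\chi^2_\nu/(2(1-\rho^2))$. Splitting off $\lfloor\nu/2\rfloor$ independent $\chi^2_2$ terms from $\chi^2_\nu$ shows that $N$ stochastically dominates $\mathrm{Bin}(\lfloor\nu/2\rfloor,\rho^2)$. The formula for beta moments gives, for $0\le u\le\nu/2$,
$$\frac{\mathbb Ee^{-uY}}{\mathbb E_0e^{-uY}}=\mathbb E\prod_{k=0}^{N-1}\frac{\nu/2+k}{\nu/2+k+u}\le\Big(1-\frac{\rho^2u}{\nu+u}\Big)^{\lfloor\nu/2\rfloor}\le e^{-u\rho^2/6}.$$
When $\rho=0$, the cumulant generating function of $Y$ has second derivative
$$\psi'(b-u)-\psi'(b+\tfrac12-u)\le(b-u)^{-2}\le4/b^2\qquad(|u|\le b/2).$$
By Lemma 2.1 and Chernoff bounds, each inequality in (3) fails with probability at most $\exp(-T(u\kappa^2/12-2u^2/b^2))$, for $0\le u\le b/2$. The choice $u=\min\{b/2,\,b^2\kappa^2/48\}$ makes this at most $e^{-cT/\Psi}$. Thus $T\ge Cs\Psi\log p$ suffices. ∎

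*Proof of the upper bound in Theorem 4.2.* Put $\zeta:=\kappa K^{-s}/4$ and choose $R$ so that $6K\sqrt s\,e^{-R^2/4}=\zeta$. Then $1\le R^2\le Cs\log(K/\kappa)$. Consider a triple in (3) and the statistic of Proposition 3.1(a).

Conditional variances are at least one, so $|\Sigma_{ij|B}|\ge|\rho_{ij|B}|$. Moreover, $(\det\Sigma_{BB})^{-1/2}\ge K^{-s}$. Lemma 2.1 therefore gives $\|\mathbb E\phi\|_T\le\zeta$ for a non-edge and $\|\mathbb E\phi\|_T\ge3\zeta$ for a strong edge.

Run Algorithm 2 with $D_{ij}(B)=\widehat Y$, accuracy $\delta=3\zeta^2$, and threshold $\eta=5\zeta^2$. By (4) and a union bound, $T\ge CK^4R^{8s}\zeta^{-4}s\log p$ suffices. ∎

*Proof of Theorem 4.3(a).* Apply (4) with $V=C_{K,\kappa}s^{4q}$ to the at most $p^{Js+2}$ triples with $|B|\le Js$. With probability at least $3/4$, all of them satisfy
$$\big|F_{ij}(B)-\|\mathbb E\phi_j\|_T\big|\le\varepsilon/\sqrt s.$$
By Proposition 3.1(b) and (5), every set $A$ of at most $s$ indices outside $B\cup\{i\}$ then satisfies
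$$\Big|\Big(\sum_{j\in A}F_{ij}(B)^2\Big)^{1/2}-\|\Sigma_{Ai|B}\|_T\Big|\le2\varepsilon.\tag{6}$$

Let $\Delta(B):=\langle v(i|B)-v_i\rangle$. Adding $A$ to $B$ lowers $v(i|B)$ by $\Sigma_{iA|B}\Sigma_{AA|B}^{-1}\Sigma_{Ai|B}$. This lies between $\|\Sigma_{Ai|B}\|_2^2/K$ and $\|\Sigma_{Ai|B}\|_2^2$.

Suppose $\Delta(B)>25\varepsilon^2$. Then the set $A=\mathcal N(i)\setminus B$ has $\|\Sigma_{Ai|B}\|_T>5\varepsilon$. By (6), the set chosen by the algorithm has $\|\Sigma_{Ai|B}\|_T>\varepsilon$, so $\Delta$ falls by more than $\varepsilon^2/K$. Since $\Delta(\emptyset)\le K$ and $\Delta$ never increases, Step 1 ends with $\Delta(B)\le25\varepsilon^2$.

Let $\beta$ and $\beta'$ be the population coefficients for regressing $x_i$ on all other coordinates and on $B\cup\{j\}$, respectively. Since $\Sigma\succeq I$, we have $\|\beta'-\beta\|_2^2\le v(i|B)-v_i$. Hence $\|\beta'_j-\beta_j\|_T\le5\varepsilon$. Furthermore,
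$$\Sigma_{ij|B\setminus\{j\}}=\beta_j'\;v(j\,|\,B\setminus\{j\}),$$
where the last factor lies in $[1,K]$.

For a non-edge, $\beta_j=0$, and (6) gives $F_{ij}(B\setminus\{j\})\le5K\varepsilon+2\varepsilon\le7K\varepsilon$. For a strong edge, $|\beta_j|=|\Theta_{ij}|/\Theta_{ii}\ge|\rho_{ij}|/\sqrt K$, so
$$F_{ij}(B\setminus\{j\})\ge\kappa/\sqrt K-7\varepsilon>7K\varepsilon.$$
The algorithm evaluates at most $(J+1)p^2$ statistics, which proves the claim on running time. ∎

## 5. Converse Results

Each lower bound compares two priors on $\mathcal M(p,s,K)$. Under the first, a specified set of pairs contains no edge. Under the second, it contains a strong edge with probability at least $\pi$. If some estimator succeeds with probability $3/4$ throughout the class, the two laws of the data must satisfy
$$\mathrm{TV}\ge(3\pi-1)/4.\tag{7}$$
Coordinates not mentioned in a construction are independent standard Gaussians. We use the matrices
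$$Q_1:=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad Q_2:=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Q_3:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

*Proof of the lower bounds in Theorem 4.2.* For $n=1$, draw an independent uniform angle $\theta$ for each task. Give the first two coordinates the covariance
$$(2+\cos\theta)\,Q_1\qquad\text{or}\qquad 2Q_1+\cos\theta\,Q_2+\sin\theta\,Q_3\tag{8}$$
under the first or second prior, respectively. All eigenvalues lie in $[1,3]$. For each fixed $w\in\mathbb R^2$, the quantity $w^\top\Sigma w$ has the law of $\|w\|_2^2(2+\cos\theta)$ in both cases. The characteristic functions of one sample thus agree, and $\mathrm{TV}=0$.

Under the second prior, $\rho_{12}^2\ge\frac14\sin^2\theta$. By symmetry, $\langle\sin^2\theta\rangle\ge\frac12$ with probability at least $\frac12$. Since $\kappa^2\le\frac18$, this contradicts (7) for every $T$.

Next, take $M$ disjoint pairs and $\nu$ samples per task. Under the first prior, all these coordinates are independent with variance $3/2$. Under the second, one uniformly chosen pair has correlation $\pm\kappa$, with independent uniform signs across tasks. For one sample, the likelihood ratios of correlations $\rho$ and $\rho'$ have inner product $(1-\rho\rho')^{-1}$ under independence. The usual second-moment calculation [20] gives
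$$\chi^2=\frac1M\bigg(\Big[\frac{(1-\kappa^2)^{-\nu}+(1+\kappa^2)^{-\nu}}2\Big]^T-1\bigg).$$
The logarithm of the expression in square brackets is at most $C\min\{\nu\kappa^2,\nu^2\kappa^4\}$. By (7), success requires $\chi^2\ge4\,\mathrm{TV}^2\ge1$, and hence
$$T\ge c\Big(\frac1{\nu\kappa^2}+\frac1{\nu^2\kappa^4}\Big)\log(M+1).\tag{9}$$
Taking $\nu=2$ and $M=\lfloor p/2\rfloor$ completes the proof. ∎

*Proof of the lower bounds in Theorem 4.1.* Attach to each pair $y\in\mathbb R^2$ in the preceding constructions $s-1$ independent standard Gaussian variables $z_k$. Replace $y$ by $y+\sum_kb_kz_k$, where the coefficients $b_k\sim N(0,R^2I_2)$ are drawn independently for each task and pair. The graph lies in disjoint cliques of size $s+1$. The partial correlation of each pair equals its original correlation.

Condition on the $n\times(s-1)$ matrix $Z$ of samples of $z$. The perturbation of each of the two columns is Gaussian with covariance $R^2ZZ^\top$. As $R\to\infty$, any fixed shift within the range of $Z$ changes its law by $o(1)$ in total variation. By dominated convergence, for fixed $T$, we may delete the component of the original columns in that range at a total cost of $o(1)$.

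The remaining data can be simulated from $\nu=\max\{n-s+1,0\}$ samples of the original pair. If $n\le s$, then $\nu\le1$, and (8) contradicts (7). Otherwise, apply (9) with $\nu=m+1$ and $M=\lfloor p/(s+1)\rfloor$. ∎

Theorem 4.3(b) requires a different construction, because large coefficients violate the eigenvalue bounds. We match moments and then smooth, a strategy known from functional estimation [21]. Two lemmas prepare the proof.

Fix $n$ and an integer $L\ge1$. For a symmetric $n\times n$ matrix $U$ near zero, put $d(\lambda):=\det(I+\lambda U)$. Let $\mathcal J$ be the algebra of polynomials in $U$ that are invariant under orthogonal conjugation, modulo terms of degree greater than $L$. It is spanned by the products of the traces $\operatorname{tr}U^k$. Let $\mathcal J_1\subset\mathcal J$ consist of the elements with constant term one. We identify smooth invariant functions with their Taylor polynomials in $\mathcal J$.

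For a probability measure $\Pi$ on $[1,K]^r$, define
$$M_\Pi(U):=\int\prod_{l=1}^r d(\lambda_l)^{-1/2}\,\Pi(\mathrm d\lambda).$$
This equals $\mathbb E\exp(-\frac12\operatorname{tr}UZZ^\top)$ when $Z$ holds $n$ samples of $r$ independent Gaussian variables whose variances are drawn from $\Pi$. The first lemma shows that such auxiliary variables can produce any prescribed invariant factor.

**Lemma 5.1.** *Let $\mathcal W\subset\mathcal J_1$ be compact and contain $1$. There are an integer $r$ and probability measures $\Pi_w$ on $[1,K]^r$, depending continuously on $w\in\mathcal W$, such that $M_{\Pi_w}=w\,M_{\Pi_1}$ in $\mathcal J$.*

*Proof.* For $\lambda\in[1,K]^L$ with power sums $p_k:=\sum_l\lambda_l^k$, we have, in $\mathcal J$,
$$\prod_{l=1}^Ld(\lambda_l)^{-1/2}=\exp\Big(\sum_{k=1}^L\frac{(-1)^kp_k}{2k}\operatorname{tr}U^k\Big).\tag{10}$$
The possible vectors $(p_1,\dots,p_L)$ contain an open set, since the Jacobian is a nonzero multiple of a Vandermonde determinant. A linear functional that vanishes on all elements (10) thus defines the zero polynomial in $p_1,\dots,p_L$. Comparing coefficients shows that it vanishes on every product of traces. Hence the elements (10) span $\mathcal J$.

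Choose a basis among them. Its convex hull is a simplex with nonempty interior in $\mathcal J_1$. Each point of the simplex equals $M_\Pi$ for the mixture $\Pi$ given by its barycentric coordinates. Let $M_0$ be the barycenter.

The logarithm on $\mathcal J_1$ is a finite power series, so $\exp(k^{-1}\log w)\to1$ uniformly on $\mathcal W$ as $k\to\infty$. Fix $k$ such that $M_0\exp(k^{-1}\log w)$ lies in the simplex for all $w\in\mathcal W$. Let $\Pi_w$ be the $k$-fold product of the corresponding mixture. Then $r=kL$ and $M_{\Pi_w}=M_0^kw$. ∎

**Lemma 5.2.** *Consider two laws of $(Y,W)$, where $W$ is a symmetric $n\times n$ matrix with finite moments. Suppose that $\mathbb E[P(W)g(Y)]$ agrees under the two laws for every polynomial $P$ of degree at most $L$ and every bounded measurable $g$. Let $W'$ be an independent Wishart matrix with identity scale and $k$ degrees of freedom. As $k\to\infty$, the two laws of $(Y,W+W')$ are at total variation distance $O(k^{-(L+1)/2})$.*

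*Proof.* For large $k$, the Wishart density $f_k$ is continuously differentiable on the space of symmetric matrices. On its support, the gradient of $\log f_k$ is $\frac12((k-n-1)W'^{-1}-I)$. By the inverse Wishart moment formulas [22], the entries of this matrix have mean zero and variance $O(1/k)$. Every first derivative of $f_k$ therefore has $L^1$ norm $O(k^{-1/2})$.

Write $f_k$ as a convolution of $L+1$ Wishart densities, each with at least $\lfloor k/(L+1)\rfloor$ degrees of freedom. Placing one derivative on each factor shows that all derivatives of order $L+1$ have $L^1$ norm $O(k^{-(L+1)/2})$.

The probability of an event $\mathcal A$ is $\mathbb E\int1_{\mathcal A}(Y,x)f_k(x-W)\,\mathrm dx$. Expand $f_k(x-W)$ in $W$ to order $L$. The polynomial part contributes equally under the two laws. The remainder contributes $O(k^{-(L+1)/2}\,\mathbb E\|W\|^{L+1})$, uniformly in $\mathcal A$. ∎

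*Proof of Theorem 4.3(b).* Fix $L$. Steps 1–4 do not depend on $s$.

**Step 1: Interpolation nodes.** Put $\lambda_0:=0$. Let $\lambda_1,\dots,\lambda_n$ be the extremal points of the Chebyshev polynomial of degree $n-1$, rescaled to $[1+\frac1{2n},K-\frac1{2n}]$. Let $\ell_a$ be the Lagrange weights for which
$$P(0)=\sum_{a=1}^n\ell_aP(\lambda_a)\qquad\text{whenever }\deg P\le n-1.$$
Their signs alternate. Applying this formula to the rescaled Chebyshev polynomial gives
$$1\le\Lambda:=\sum_a|\ell_a|=\cosh\Big((n-1)\operatorname{arccosh}\frac{K+1}{K-1-1/n}\Big)\le C_Ke^{\mu n}.\tag{11}$$

**Step 2: A family of models.** Set $\tau:=1/(32Kn^3)$ and $\gamma:=\tau/(5\sqrt\Lambda)$. For $\xi=(\xi_{ak})\in\mathbb R^{3n+3}$, indexed by $0\le a\le n$ and $1\le k\le3$, define
$$A_0:=2I+\gamma\sum_k\xi_{0k}Q_k,\qquad A_a:=\tau I+\gamma\sum_k\xi_{ak}Q_k\quad(a\ge1).$$
We restrict to $\|\xi\|_2\le2\sqrt{3\Lambda}$. Each perturbation then has norm at most $\sqrt2\,\gamma\|\xi\|_2<\tau$, so all $A_a$ are positive definite. With independent $e_a\sim N(0,I_2)$, *model $\xi$* is
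$$y:=\sum_{a=0}^nA_a^{1/2}e_a,\qquad z_a:=\sqrt{\lambda_a}\,e_a\quad(1\le a\le n).$$
Its covariance differs from $\operatorname{diag}(2I,\lambda_1I,\dots,\lambda_nI)$ by at most $(2n+1)\tau+\sqrt{2nK\tau}\le\frac1{2n}$ in operator norm. Its eigenvalues thus lie in $[1,K]$. The conditional covariance of $y$ given $z$ is $A_0$. The pair $y$ therefore has partial correlation zero if $\xi_{03}=0$, and of magnitude at least $\gamma|\xi_{03}|/3$ in general.

Let $Y\in\mathbb R^{n\times2}$ and $Z\in\mathbb R^{n\times2n}$ hold $n$ samples, and put $W:=ZZ^\top$. For $V\in\mathbb R^{n\times2}$ and $U$ near zero, define
$$G(\lambda):=V^\top(I+\lambda U)^{-1}V,\qquad g_{ak}:=\operatorname{tr}\big(Q_kG(\lambda_a)\big).$$
Gaussian integration gives
$$\begin{aligned}\Phi_\xi(V,U)&:=\mathbb E\exp\big(\mathrm i\operatorname{tr}V^\top Y-\tfrac12\operatorname{tr}UW\big)\\&=\prod_{a=0}^nd(\lambda_a)^{-1}\exp\big(-\tfrac12\operatorname{tr}A_aG(\lambda_a)\big)=\Phi_0(V,U)\,e^{-\gamma\,\xi^\top g/2}.\end{aligned}\tag{12}$$

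**Step 3: A determinant identity.** Let $u_l$ be the eigenvalues of $U$, and let $V_l$ be the rows of $V$ in a corresponding eigenbasis. By the Cauchy–Binet formula,
$$\det G(\lambda)=\sum_{l<l'}\frac{\det(V_l,V_{l'})^2}{(1+\lambda u_l)(1+\lambda u_{l'})}.$$
Hence $d(\lambda)\det G(\lambda)$ is a polynomial in $\lambda$ of degree at most $n-2$. This is where the number of samples per task enters.

With $(\sigma_1,\sigma_2,\sigma_3):=(1,-1,-1)$, we have $4\det G(\lambda_a)=\sum_k\sigma_kg_{ak}^2$. The interpolation formula yields
$$\sum_k\sigma_kg_{0k}^2-\sum_{a=1}^n\ell_a\,d(\lambda_a)\sum_k\sigma_kg_{ak}^2=0.\tag{13}$$
Define $\alpha,\beta(U)\in\mathbb R^{3n+3}$ by
$$\alpha_{0\cdot}:=(1,1,1),\qquad\beta_{0\cdot}:=(\sqrt2,0,0),$$
$$\alpha_{ak}:=\sqrt{2\Lambda},\qquad\beta_{ak}(U):=\sqrt{2\Lambda-\sigma_k\ell_a\,d(\lambda_a)}\qquad(a\ge1).$$
The last radicands lie in $[\Lambda,3\Lambda]$ at $U=0$, so $\beta$ is smooth near zero. With $\circ$ denoting the entrywise product, (13) states that
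$$\|\alpha\circ g\|_2=\|\beta(U)\circ g\|_2.$$

Let $h$ be a smooth, rotation-invariant probability density on $\mathbb R^{3n+3}$, supported in $\{\frac12\le\|\theta\|_2\le1\}$. Its Laplace transform depends only on the norm of its argument, which is the mechanism behind Ásgeirsson's mean value theorem [23]. By (12),
$$\int h(\theta)\,\Phi_{\alpha\circ\theta}\,\mathrm d\theta=\int h(\theta)\,\Phi_{\beta(U)\circ\theta}\,\mathrm d\theta=\int h_U(\theta)\,\Phi_{\beta(0)\circ\theta}\,\mathrm d\theta.\tag{14}$$
Here $h_U$ is the density obtained from $h$ by multiplying each coordinate with $a\ge1$ by $\beta_{ak}(U)/\beta_{ak}(0)$. For $U$ near zero, it is supported in the closed ball $\mathcal B$ of radius two. It is smooth in $(\theta,U)$, invariant under orthogonal conjugation of $U$, and equal to $h$ at $U=0$.

The models on the left of (14) have the edge, and those on the right do not. The weights on the right depend on $U$, however, and so do not yet define a prior.

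**Step 4: The two priors.** Let $\bar h$ be the uniform density on $\mathcal B$, and put
$$w_\theta(U):=\frac{h_U(\theta)+\bar h(\theta)}{h(\theta)+\bar h(\theta)},\qquad\theta\in\mathcal B.$$
These functions, together with $1$, form a compact subset of $\mathcal J_1$. Apply Lemma 5.1 to it, and define two priors on a single task.

- *Without the edge:* Draw $\theta$ from $(h+\bar h)/2$ and use model $\beta(0)\circ\theta$. Append $r$ independent variables with variances drawn from $\Pi_{w_\theta}$.
- *With the edge:* With probability $\frac12$, draw $\theta$ from $h$ and use model $\alpha\circ\theta$. Otherwise, draw $\theta$ from $\bar h$ and use model $\beta(0)\circ\theta$. Append $r$ independent variables with variances drawn from $\Pi_1$.

Include the appended variables in $Z$, and hence in $W$. By (14), the transforms of $(Y,W)$ under the two priors are
$$\frac12\int_{\mathcal B}(h+\bar h)\,M_{\Pi_{w_\theta}}\Phi_{\beta(0)\circ\theta}\,\mathrm d\theta\qquad\text{and}\qquad\frac12\int_{\mathcal B}(h+\bar h)\,w_\theta M_{\Pi_1}\Phi_{\beta(0)\circ\theta}\,\mathrm d\theta.$$
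For every $V$, their derivatives in $U$ at zero agree up to order $L$. Differentiation under the integrals is justified because all parameters range over compact sets. Thus $\mathbb E[P(W)e^{\mathrm i\operatorname{tr}V^\top Y}]$ agrees under the two priors whenever $\deg P\le L$. Uniqueness of Fourier transforms gives the hypothesis of Lemma 5.2.

**Step 5: Smoothing.** Append $k:=s-1-2n-r$ further standard Gaussian variables. Then rotate all $s-1$ variables other than $y$ by a Haar-distributed orthogonal matrix. The eigenvalues remain in $[1,K]$, the partial correlation of the pair $y$ is unchanged, and the graph lies in a fixed clique of size $s+1$.

The samples of the rotated variables have Gram matrix $W+W'$, where $W'$ is an independent Wishart matrix with $k$ degrees of freedom. By Haar invariance, their conditional law given $(Y,W+W')$ is the same under both priors. Drawing the tasks independently and applying Lemma 5.2 gives, for large $s$,
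$$\mathrm{TV}\le C_{n,K,L}\,T\,s^{-(L+1)/2}.\tag{15}$$

**Step 6: Edge strength.** A coordinate of a uniform unit vector in $\mathbb R^{3n+3}$ has density at most $\frac12\sqrt{3n+3}$. Under $h$, we therefore have $|\theta_{03}|\ge1/(20\sqrt{3n+3})$ with probability at least $0.9$. Under the prior with the edge, each task thus has partial correlation of magnitude at least
$$\rho_0:=\frac{\gamma}{60\sqrt{3n+3}}$$
with probability at least $0.45$.

The fraction of such tasks lies in $[0,1]$. For every $T$, it is therefore at least $\frac1{16}$ with probability at least $(0.45-\frac1{16})/\frac{15}{16}>\frac25$. On that event, by (11), the root-mean-square partial correlation is at least
$$\rho_0/4\ge c_K\,n^{-7/2}e^{-\mu n/2}\ge\kappa,$$
where $c_K$ does not depend on $L$.

By (7), success requires $\mathrm{TV}\ge1/20$. Then (15) gives $T\ge c_{n,K,L}\,s^{(L+1)/2}$. Since $L$ was arbitrary, this proves (b). The final statement of the theorem follows by solving the conditions in (a) and (b) for $n$, taking $p=s+2$ in (b). ∎
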